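# A Note on the Exact Lower Envelope of the Local Time of the Empirical Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. observations with a continuous distribution function, let $L_n$ be $n^{-1/2}$ times the number of zeros of the empirical process. We prove that, for any positive sequence $\varepsilon_n$ decreasing to $0$, the probability that $L_n\le\varepsilon_n$ infinitely often is $0$ or $1$ according as $\sum n^{-1}\varepsilon_n^2\log^2\varepsilon_n$ converges or diverges. For fixed $0<\gamma<1$, the minimum of $L_n$ over $N^\gamma\le n\le N$, suitably normalized, has a Rayleigh limit law. Both results also hold for the one-sided Kolmogorov–Smirnov statistic. They follow from exact asymptotics for small local times and small maxima along the lines of the Brownian sheet. The constant in these asymptotics is described by a Poisson system of Brownian paths, but is not found in closed form.

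**Résumé**

Pour des observations i.i.d. de loi continue, nous caractérisons par un test intégral les suites décroissantes qui minorent le temps local en zéro du processus empirique. Nous obtenons aussi la loi limite de son minimum pour $N^\gamma\le n\le N$, où $0<\gamma<1$ est fixé.

*AMS Subject Classification:* 60J55, 62G30, 60F15, 60G60, 62G09.

*Keywords & Phrases:* local time, empirical processes, integral test, Brownian sheet, capacity, bootstrapping.

## 1. INTRODUCTION AND MAIN RESULTS

Consider independent observations $X_1,X_2,\dots$ with a common continuous distribution function (*df*) $F$. Write $F_n$ for the empirical *df* of the first $n$ of them, and $U_n=n^{1/2}(F_n-F)$. Our statistics are distribution-free, so we take $F$ uniform on $(0,1)$. On $[0,1]$ the process $U_n$ can then vanish only at the points $k/n$, and its local time at zero is

$$L_n=n^{-1/2}\,\#\{0\le k\le n:\ F_n(k/n)=k/n\}.\tag{1.1}$$

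We also consider the one-sided Kolmogorov–Smirnov statistic $D_n=\sup_xU_n(x)$.

DWASS (1961) found the Rayleigh limit

$$P(L_n\le x)\to1-e^{-x^2/2},\qquad x\ge0.\tag{1.2}$$

RÉVÉSZ (1982) and KHOSHNEVISAN (1992) gave strong approximations by the local time of a Brownian bridge, and HELMERS (1994) showed that Efron's bootstrap reproduces (1.2).

The almost sure theory goes back to questions in SHORACK & WELLNER (1986). BASS & KHOSHNEVISAN (1995) answered two of them with upper and lower laws of the iterated logarithm for the local time *maximized over all levels*. CSÖRGŐ, SHI & YOR (1999) treated $L^p$-norms, and the joint behaviour of the local time at a fixed level and the maximal one.

We ask how *few* times $F_n$ can meet $F$ as the sample grows. We know of no earlier sharp answer. A lower law for the maximum over levels gives no information here, and (1.2) along a geometric subsequence suggests the wrong series, namely $\sum\varepsilon_n^2/n$.

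**THEOREM 1.** *Let $F$ be continuous, and let $\varepsilon_n>0$ be nonincreasing with limit $0$. Then $P(L_n\le\varepsilon_n\text{ i.o.})$ equals $0$ or $1$ according as*

$$\sum_n\frac{\varepsilon_n^2\log^2\varepsilon_n}{n}\tag{1.3}$$

*converges or diverges. The same holds with $D_n$ in place of $L_n$.*

For example, $\liminf(\log n)^{1/2}(\log\log n)^aL_n$ is a.s. $0$ for $a\le3/2$ and a.s. infinite for $a>3/2$.

The next two results involve a constant $H$. Let $\beta$ be a standard Brownian motion on $[0,b]$. Let $\nu_b$ be the measure on paths $\omega=x+\beta$ obtained by giving $x\in\mathbb R$ the measure $\sqrt{2/\pi}\,dx$. Let $\Pi_b$ be a Poisson process whose intensity is $\nu_b$ restricted to $\{\min\omega\le0<\max\omega\}$, a set of finite mass $4\sqrt b/\pi$. Put

$$h(b)=e^{2\sqrt b/\pi}\,P(\text{at some time in }[0,b]\text{ all paths of }\Pi_b\text{ are positive}),\qquad H=\inf_{b>0}\frac{h(b)}b.\tag{1.4}$$

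Taking $b=\pi^2$ gives $H\le e^2/\pi^2$. We shall see that $H\ge1/(4\pi^2)$.

**THEOREM 2.** *Let $F$ be continuous, fix $0<\gamma<1$, and put $c_N=(H(1-\gamma)\log N)^{1/2}\log\log N$. Then, for $x\ge0$,*

$$\lim_{N\to\infty}P\Big(c_N\min_{N^\gamma\le n\le N}L_n\le x\Big)=1-e^{-x^2/2}.$$

*The same holds with $2D_n$ in place of $L_n$.*

Both theorems come from a Gaussian result. Let $W$ be a Brownian sheet, and let $Z_s=e^{-s/2}W(e^s,\cdot)$ be the Ornstein–Uhlenbeck process on Wiener space. For a continuous semimartingale $X$ with Tanaka local time $\ell$ at zero, let $\Phi(X)$ be any of the following four functionals.

| | $d=1$ | $d=2$ |
|---|---|---|
| type (a) | $\ell(1)$ | $\int_0^\infty(1+t)^{-1}d\ell(t)$ |
| type (b) | $\sup_{t\le1}(-X(t))$ | $\sup_{t\ge0}(-X(t))/(1+t)$ |

When $X$ is a Brownian motion, the functionals with $d=2$ are the local time and the maximum of the Brownian bridge $t/(1+t)\mapsto-X(t)/(1+t)$. Set $p(\varepsilon)=P(\Phi(Z_0)\le\varepsilon)$. For $d=1$ we have $p(\varepsilon)\sim\sqrt{2/\pi}\,\varepsilon$. For $d=2$ we have $p(\varepsilon)\sim\varepsilon^2/2$ in type (a) and $p(\varepsilon)\sim2\varepsilon^2$ in type (b).

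**THEOREM 3.** *For each of the four functionals and each fixed $S>0$,*

$$P\Big(\inf_{0\le s\le S}\Phi(Z_s)\le\varepsilon\Big)\sim H\,S\,p(\varepsilon)\log^2p(\varepsilon),\qquad\varepsilon\to0.\tag{1.5}$$

The closest earlier results concern $d=1$.

* KHOSHNEVISAN, RÉVÉSZ & SHI (2004) studied the probability that some line $W(u,\cdot)$, $1\le u\le2$, has local time at most $\varepsilon$ on $[0,1]$. Their upper bound has the form $\exp(-c\log(1/\varepsilon)/\log\log(1/\varepsilon))$, which decays more slowly than any power of $\varepsilon$. By (1.5), the true order is $\varepsilon\log^2\varepsilon$.
* Let $T_1$ be the first passage time to $1$. CSÁKI, KHOSHNEVISAN & SHI (1999) placed the Wiener space capacity of $\{T_1>\lambda\}$ between constant multiples of $\lambda^{-1/2}$ and $\lambda^{-1/2}\log^3\lambda\,\log\log\lambda$. Normalize capacity as the probability that $Z$ hits the set before an independent unit exponential time. Then (1.5), scaling and dominated convergence give
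$$\mathrm{Cap}\{T_1>\lambda\}\sim H(8\pi\lambda)^{-1/2}\log^2\lambda.$$

Informally, a path with very small local time has to avoid zero on about $R=\log(1/p)$ successive scales. On one of these it comes within relative distance $1/R$ of zero, so a change of order $R^{-2}$ in $s$ destroys the event. A unit interval of $s$ thus offers about $R^2$ separate chances. We make this exact by perturbing a transfer operator, and then use the double sum method of PICKANDS (1969).

## 2. PROOF OF THEOREM 3

We use three known facts. The letters $C,c$ denote positive constants which may change from line to line.

**(F1)** The local times of the lines $W(u,\cdot)$, $u>0$, have a version that is jointly continuous in $u$, level and time (WALSH (1978)).

**(F2)** A Brownian motion started at $J$ and stopped on hitting $a<J$ has, a.s., positive local time at every level in $(a,J]$. A Brownian motion started at $0$ and stopped when its local time at $0$ reaches $1$ has, with positive probability, positive local time throughout $[-2,2]$. Both statements follow from the Ray–Knight theorems (REVUZ & YOR (1999), Ch. XI).

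**(F3)** If $\zeta,\zeta'$ are two $\rho$-correlated copies of a centred Gaussian element, $0\le\rho<1$, then
$$E|f(\zeta)g(\zeta')|\le\|f\|_{1+\rho}\|g\|_{1+\rho},\qquad|\mathrm{Cov}(f(\zeta),g(\zeta'))|\le\rho\|f\|_2\|g\|_2.$$
The first inequality is hypercontractivity (NELSON (1973)), and the second follows from the Hermite expansion.

### A single window

For $\theta>0$ and $0\le v\le1$ write

$$X^v(t)=W(1+\theta^2v,t)=X(t)+\theta Y(v,t).$$

Here $X$ is a Brownian motion and $Y$ is an independent Brownian sheet. We call $X^v$ *line $v$*. We regard $Y(t)=Y(\cdot,t)$ as an element of $C[0,1]$, with the supremum norm. The process

$$\zeta(u)=e^{-u}\big(X(e^{2u}),Y(e^{2u})\big),\qquad u\in\mathbb R,$$

is a stationary reversible Ornstein–Uhlenbeck process with correlation $e^{-|u|}$. We call $[k,k+1]$ *window $k$*.

Put $\xi^v(u)=e^{-u}X^v(e^{2u})$ and fix a threshold $\eta>0$. Within a window, line $v$ becomes *spent*

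* in type (a), once the local time of $\xi^v$ at zero, counted from the start of the window, exceeds $\eta$;
* in type (b), once $\xi^v$ has been below $-\eta$ in that window.

Fix nonempty compact sets $V_1,\dots,V_m\subset[0,1]$, and put
$$\Psi(y)=\min_i\max_{v\in V_i}y(v).$$
Let $\mathcal E$ be the event that every $V_i$ contains a line which is unspent at the end of window $0$. Let $\mathcal E_0$ be the event that $\xi^0$ has no zero in that window (type (a)), or stays positive there (type (b)). Define

$$Af(z)=e\,E[1_{\mathcal E}f(\zeta(1))\mid\zeta(0)=z],$$

and define $A_0$ in the same way from $\mathcal E_0$. These operators act on $L^2$ of the law of $\zeta(0)$. In type (a) we restrict them to the invariant subspace of functions with $f(-z)=f(z)$. They are self-adjoint, since both events are invariant under reversal of the window.

For $z=(x,y)$, let $\varphi(z)=\varphi(x)$ be $|x|$ in type (a) and $\sqrt2\,x^+$ in type (b). This is a unit vector, and we write $Q$ for the projection on it. The operator $A_0/e$ is a tensor product. Its first factor is the Ornstein–Uhlenbeck kernel killed at zero, with eigenvalues $e^{-1},e^{-3},\dots$. Its second factor is the kernel in $y$, with eigenvalues $1,e^{-1},\dots$. In type (a) the eigenfunction $x$ is odd and so is excluded. Hence

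$$A_0\varphi=\varphi,\qquad\|A_0-Q\|\le e^{-1}.\tag{2.1}$$

**LEMMA 1.**

(i) *$\|A-A_0\|\to0$ as $\theta+\eta\to0$.*

(ii) *$\|A\varphi-\varphi\|\le C(\theta+\eta)$ for all sufficiently small $\theta$.*

(iii) *Let $\beta$ be a Brownian motion on $[0,1]$. If $\theta\to0$ and $\eta/\theta\to0$, then*
$$\langle\varphi,A\varphi\rangle=1+\theta\sqrt{2/\pi}\,E\Psi(\beta)+o(\theta).$$

*Proof.* (i) On $\mathcal E_0$ no line is spent when $\theta$ is small. Off $\mathcal E_0$, the path $\xi^0$ a.s. gains positive local time (type (a)) or takes a negative value (type (b)). By (F1), all lines are then spent when $\theta+\eta$ is small. So $P(\mathcal E\triangle\mathcal E_0)\to0$. With $q=2/(1+e^{-1})>1$, Hölder's inequality and (F3) give
$$|\langle f,(A-A_0)g\rangle|\le e\,P(\mathcal E\triangle\mathcal E_0)^{1-1/q}\|f\|_2\|g\|_2.$$

(ii) We work in the time $t\in[1,t_1]$, $t_1=e^2$, conditionally on $X(1)=x$ and $Y(1)=y$. Let $\ell$ be the local time of $X$ counted from time $1$. Let $\sigma$ be the infimum of the times at which all lines of some $V_i$ are spent. By compactness, $\mathcal E=\{\sigma\ge t_1\}$.

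By Tanaka's formula, $\varphi(X)-c_*\ell$ is a martingale, where $c_*=1$ in type (a) and $c_*=2^{-1/2}$ in type (b). Optional stopping gives

$$(A\varphi-\varphi)(x,y)=E_{x,y}\Delta,\qquad\Delta=c_*\ell(\sigma\wedge t_1)-\varphi(X(\sigma))1_{\{\sigma<t_1\}}.\tag{2.2}$$

At a time $\sigma<t_1$, some line is at zero (type (a)) or is negative (type (b)). Therefore $\varphi(X(\sigma))\le\sqrt2\,\theta\sup_{t\le t_1}\|Y(t)\|$.

To bound the first term of $\Delta$, note the following consequence of (F1) and (F2). There is $c_0\in(0,1)$ such that, for all small $\theta$, with probability at least $c_0$, lines started from $0$ all gain local time at least $c_0$ at every level of $[-2,2]$ before line $0$ has gained local time $1$ at zero.

Take $\mu>e\eta/c_0$, and let $\rho_k$ be the time at which $\ell$ reaches $k\mu$, for $k\ge1$. Suppose that $\theta\|Y(\rho_k)\|\le\mu$. By the strong Markov property and scaling, with conditional probability at least $c_0$ every line gains local time at least $c_0\mu$ at every level of $[-\mu,\mu]$ during $[\rho_k,\rho_{k+1}]$. If this happens and $\rho_{k+1}\le t_1$, then all lines are spent by time $\rho_{k+1}$. Hence

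$$P_{x,y}\Big(\ell(\sigma\wedge t_1)>(k+1)\mu,\ \ \theta\sup_{t\le t_1}\|Y(t)\|\le\mu\Big)\le(1-c_0)^k.$$

Choose $\mu=k\mu_0$ with $\mu_0=e\eta/c_0+\theta(1+\|y\|)$. Since $\sup_{t\le t_1}\|Y(t)-y\|$ has a Gaussian tail, we get $P_{x,y}(\ell(\sigma\wedge t_1)>k(k+1)\mu_0)\le Ce^{-ck}$. Thus, uniformly in $x$,

$$(E_{x,y}\Delta^2)^{1/2}\le C\big(\eta+\theta(1+\|y\|)\big).\tag{2.3}$$

This proves (ii).

(iii) Fix $x>0$ and $y$, and let $\tau$ be the first zero of $X$. By (2.3), $\Delta/\theta$ is uniformly integrable, so it is enough to find its limit in law. On $\{\tau>t_1\}$ it vanishes for small $\theta$.

On $\{\tau<t_1\}$ take a large $J$, and let $\tau'$ be the time at which $X$ first hits $J\theta$. Then $\tau'\to\tau$ as $\theta\to0$. We may assume $\sup_{t\le t_1}\|Y(t)\|<J-1$, since this has probability tending to $1$ as $J\to\infty$. No line then reaches zero before $\tau'$.

After $\tau'$, rescale space by $\theta$ and time by $\theta^2$. Line $v$ becomes
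$$\tilde X(t)+y'(v)+\theta\tilde Y(v,t),\qquad y'=Y(\tau'),$$
where $\tilde X$ is a Brownian motion started at $J$ and $\tilde Y$ is a sheet. The two are independent of each other and of the past. The rescaled threshold is at most $e\eta/\theta$, which tends to $0$.

Let $T(a)$ be the time at which $\tilde X$ hits $a$, and let $0<\delta<1$. Apply (F2) to a finite grid of levels of mesh $\delta/2$. This shows that the local time of $\tilde X$ at level $a$ and time $T(a-\delta)$ is a.s. bounded away from zero over $|a|\le J-1$. By (F1), with probability tending to $1$, every line $v$ therefore becomes spent between $T(-y'(v)+\delta)$ and $T(-y'(v)-\delta)$.

It follows that the rescaled $\sigma$ lies between $T(-\psi+\delta)$ and $T(-\psi-\delta)$, where $\psi=\Psi(y')$. Letting $\delta\to0$, we may replace it by $T(-\psi)$.

The mean local time of $\tilde X$ at zero up to $T(-\psi)$ is $2\psi^+$. In both types, $2c_*\psi^+-\varphi(-\psi)=\varphi(1)\psi$. Hence

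$$\theta^{-1}(A\varphi-\varphi)(x,y)\to\varphi(1)\,E_{x,y}[\Psi(Y(\tau));\tau<t_1].$$

When $y$ has its stationary law, $Y(\tau)$ is distributed, given $\tau$, as $\sqrt\tau\,\beta$. Negative $x$ contribute symmetrically to $\langle\varphi,A\varphi-\varphi\rangle$ in type (a), and contribute nothing in type (b). Let $\mathsf n$ be the standard normal density. By (2.3) and dominated convergence,

$$\theta^{-1}\langle\varphi,A\varphi-\varphi\rangle\to2E\Psi(\beta)\int_0^\infty x\,\mathsf n(x)\,E_x[\sqrt\tau;\tau<t_1]\,dx.$$

Since $x$ is an eigenfunction of the symmetric killed kernel, $\int_0^\infty x\,\mathsf n(x)P_x(\tau>t)\,dx=(2\pi t)^{-1/2}$ for $t\ge1$. The integral above therefore equals $(2\pi)^{-1/2}\int_1^{e^2}dt/(2t)=(2\pi)^{-1/2}$. □

### Products of windows

**LEMMA 2.** *Let $A_1,\dots,A_r$ be self-adjoint operators with*
$$\|(I-Q)A_k(I-Q)\|\le\tfrac12,\qquad\|A_k\varphi-\varphi\|\le\delta_k\le\delta\le\tfrac14.$$
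*Put $a_k=\langle\varphi,A_k\varphi\rangle$. Then $\|A_k\|\le a_k+4\delta_k^2$. If $\sum\delta_k\le D$, then also*
$$\|A_1\cdots A_r-a_1\cdots a_rQ\|\le C_D(\delta+2^{-r}).$$

*Proof.* The norm of $A_k$ is at most that of the matrix $\begin{pmatrix}a_k&\delta_k\\\delta_k&1/2\end{pmatrix}$, and $a_k\ge3/4$. This gives the first bound, and shows that all partial products have norm at most $e^{2D}$.

For a unit vector $f$, write $A_k\cdots A_1f=\alpha_k\varphi+g_k$ with $g_k\perp\varphi$. Then
$$\|g_k\|\le\tfrac12\|g_{k-1}\|+\delta e^{2D},\qquad|\alpha_k-a_k\alpha_{k-1}|\le\delta_k\|g_{k-1}\|.$$
So $\|g_k\|\le2^{-k}+2\delta e^{2D}$, and summation gives $|\alpha_r-a_1\cdots a_r\alpha_0|\le C_D\delta$. Now take adjoints. □

### Short intervals of $s$

Write $p=p(\varepsilon)$, $R=\log(1/p)$ and $G_s=\{\Phi(Z_s)\le\varepsilon\}$. Given $b>0$, put $\theta^2=e^{b/R^2}-1$. We match $s\in[0,b/R^2]$ with $v\in[0,1]$ through $e^s=1+\theta^2v$. Then
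$$G_s=\{\Phi(X^v)\le\varepsilon(1+\theta^2v)^{1/2}\}.$$

**LEMMA 3.** *Let $b>0$ be fixed and let $\varepsilon\to0$.*

(i) *$p^{-1}P(\bigcup_{0\le s\le b/R^2}G_s)\to h(b)$. For each $\delta>0$ there is a finite set of values $v\in[0,1)$ such that, with the union restricted to these values, the lower limit is at least $h(b)-\delta$.*

(ii) *$\limsup p^{-1}P(G_0\cap G_{b/R^2})\le e^{-\sqrt b/\pi}$.*

(iii) *$P(G_0\cap G_s)\le Cp\,e^{-R\sqrt s/4}+p^{1+c}$ for all $s>0$ and all small $\varepsilon$.*

*Proof.* Take a large integer $j$ and put $K=\lfloor\log(1/\varepsilon)\rfloor-j$. The *bulk* consists of the windows $-K,\dots,-1$ if $d=1$, and of the windows $-K,\dots,K-1$ if $d=2$. Note that
$$e^{-d(K+j)}\asymp p,\qquad dK\theta\to\sqrt b.$$

Let $\Phi_{\rm out}$ be the functional $\Phi$ computed outside the bulk only. It has a left part, from $t\le e^{-2K}$. If $d=2$ it also has a right part, from $t\ge e^{2K}$, which is the image of the left part under time inversion. Let $\Phi^-$ and $\Phi^+$ be the infimum and the supremum of $\Phi_{\rm out}(X^v)$ over $v$.

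In window $k$ we use either the *wide* threshold $\eta_k=12\varepsilon e^{|k|}$ or the *narrow* threshold $\eta_k=\varepsilon^2$. Let $\mathcal B(V)$ be the event that in each bulk window some line of $V$ remains unspent. In the variable $u$, the functionals weight $\xi^v$ and its local time by $e^u$ if $d=1$, and by $1/(2\cosh u)$ if $d=2$. Consequently,

$$\begin{aligned}&\text{wide thresholds:}&&\{\Phi(X^v)\le2\varepsilon\}\subset\mathcal B(\{v\}),\\&\text{narrow thresholds:}&&\Phi(X^v)\le\Phi^++C\varepsilon^2\ \text{ on }\mathcal B(\{v\}).\end{aligned}\tag{2.4}$$

Put $\mathcal B=\bigcap_i\mathcal B(V_i)$ and $\kappa=\exp(\sqrt{2b/\pi}\,E\Psi(\beta))$. We claim that, for either choice of thresholds, either sign, and $\frac12<x<\frac32$,

$$p^{-1}P(\{\Phi^\pm\le x\varepsilon\}\cap\mathcal B)\to\kappa x^d.\tag{2.5}$$

This means that the upper and lower limits as $\varepsilon\to0$ both tend to $\kappa x^d$ as $j\to\infty$.

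*Proof of (2.5).* By (2.1) and Lemma 1, the operators of the bulk windows satisfy the hypotheses of Lemma 2 with $\delta_k=C(\theta+\eta_k)$. Moreover $\sum\eta_k\le Ce^{-j}+o(1)$, and $\eta_k\le\theta^2$ for all but $O(\log(1/\theta))$ windows. By Lemma 1(iii), the product of these operators is within $Ce^{-j}+o(1)$ of $\kappa Q$ in norm. By (2.1), the same is true with $\kappa A_0^{dK}$ in place of $\kappa Q$.

Let $\mathcal B_0$ be the event that $\mathcal E_0$ occurs in every bulk window. Let $f$ and $g$ be indicator functions of the left and right parts of $\Phi_{\rm out}(X)$, each vanishing when that part exceeds $2\varepsilon$. If $d=1$, take $g=1$. Let $\bar f,\bar g$ be their conditional expectations given $\zeta$ at the adjacent end of the bulk. The Markov property gives

$$|E[fg;\mathcal B]-\kappa E[fg;\mathcal B_0]|\le e^{-dK}(Ce^{-j}+o(1))\|\bar f\|\,\|\bar g\|.$$

For a Brownian motion started at $0$ and conditioned on $X(1)=z$,
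$$P(\ell(1)\le r)=1-e^{-r|z|-r^2/2},\qquad P\big(\min_{[0,1]}X\ge-r\big)=1-e^{-2r(z+r)^+}.$$
By scaling, $\|\bar f\|\le Ce^{-j}$, and likewise for $\bar g$ if $d=2$. The error above is therefore at most $(Ce^{-j}+o(1))p$.

Let $M$ be a large integer. The event $\{\Phi_{\rm out}(X)\le x\varepsilon\}$ has the product form $fg$, except in type (a) with $d=2$. In that case, slice the range of the left part into intervals of length $\varepsilon/M$. This gives a disjoint union of at most $2M$ product events which contains the event and is contained in $\{\Phi_{\rm out}(X)\le(x+1/M)\varepsilon\}$.

Next, let $\mathcal N$ be the event that the left part for some line differs from the left part for $X$ by more than $\varepsilon/M$. For fixed $j$ and $M$, scaling and (F1) give $P(\mathcal N)\to0$. Hence
$$P(\mathcal N\cap\mathcal B)\le Ce^{-dK}P(\mathcal N)^{1/2}=o(p).$$
The same holds for the right part.

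Put $q(x)=P(\{\Phi_{\rm out}(X)\le x\varepsilon\}\cap\mathcal B_0)$. We have shown that, up to errors $(CMe^{-j}+o(1))p$,

$$\kappa\,q(x-3/M)\le P(\{\Phi^\pm\le x\varepsilon\}\cap\mathcal B)\le\kappa\,q(x+3/M).\tag{2.6}$$

Clearly $q(x)\le p(x\varepsilon)$. Conversely, apply (2.6) with wide thresholds and the single set $V_1=\{0\}$, for which $\kappa=1$. By (2.4), $p(x\varepsilon)\le q(x+3/M)$ up to the same error. Since $p(x\varepsilon)/p\to x^d$, we obtain (2.5) by letting $\varepsilon\to0$, $j\to\infty$ and $M\to\infty$, in that order.

*Proof of (i).* Let $\mathcal C(V)$ be the event that every path of $\Pi_b$ is positive somewhere on $bV$. The paths which violate $\bigcap_i\mathcal C(V_i)$ have intensity
$$\sqrt{2b/\pi}\;E[\max\beta-\Psi(\beta)]=2\sqrt b/\pi-\log\kappa.$$
Thus $\kappa=e^{2\sqrt b/\pi}P(\bigcap_i\mathcal C(V_i))$. Applying (2.5) to every subfamily of the $V_i$ and using inclusion–exclusion, we find

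$$p^{-1}P\Big(\{\Phi^\pm\le x\varepsilon\}\cap\bigcup_i\mathcal B(V_i)\Big)\to x^de^{2\sqrt b/\pi}P\Big(\bigcup_i\mathcal C(V_i)\Big).$$

By (2.4), this yields two bounds for $p^{-1}P(\bigcup G_s)$.

* For an upper bound, use wide thresholds, $\Phi^-$ and $x\downarrow1$, and let the $V_i$ be the closed intervals of a dyadic partition of $[0,1]$.
* For a lower bound, use narrow thresholds, $\Phi^+$ and $x\uparrow1$, and let the $V_i$ be the left endpoints of those intervals. This bound involves only finitely many $v$.

Put $m_*=\max_v\min_{\omega\in\Pi_b}\omega(v)$, with $m_*=\infty$ if $\Pi_b$ is empty. As the mesh tends to zero, $P(\bigcup_i\mathcal C(V_i))$ has upper limit at most $P(m_*\ge0)$ in the first case, and tends to $P(m_*>0)$ in the second.

Given that $\Pi_b$ has $k\ge1$ paths, their law is absolutely continuous with respect to $\nu_b^{\otimes k}$. This measure is invariant under a common vertical shift of the paths, and such a shift moves $m_*$ by the same amount. So $P(m_*=0)=0$, and (i) follows.

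*Proof of (ii).* Use (2.4) and (2.5) with $V_1=\{0\}$ and $V_2=\{1\}$. Here $E\Psi(\beta)=-(2\pi)^{-1/2}$, so $\kappa=e^{-\sqrt b/\pi}$.

*Proof of (iii).* Keep these two sets, fix a large $j$, use wide thresholds, and now put $\theta^2=e^s-1$. Suppose that $s\le s_0$, with $s_0$ small. By Lemmas 1 and 2, the operator of a window with $\eta_k\le\theta^2$ has norm at most $1-\theta/\pi+o(\theta)\le1-\theta/4$. Each of the other $O(\log(1/\theta))$ windows has norm at most $1+C(\theta+\eta_k)$. Therefore
$$P(G_0\cap G_s)\le Ce^{-dK}e^{-dK\theta/4}\le Cp\,e^{-R\sqrt s/4}.$$
For $s>s_0$, (F3) gives the bound $p^{2/(1+e^{-s/2})}\le p^{1+c}$. □

### Completion of the proof

Let $r(\varepsilon)$ be the probability in (1.5) divided by $SpR^2$. Cover $[0,S]$ by intervals of length $b/R^2$. Stationarity and Lemma 3(i) give $\limsup r(\varepsilon)\le h(b)/b$ for every $b$. Hence $\limsup r(\varepsilon)\le H$.

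For the lower bound, fix $\delta>0$. Take the finite set of Lemma 3(i) for $b=1$, and repeat the corresponding values of $s$ with period $R^{-2}$. The points of this grid are at least $c_\delta R^{-2}$ apart. In one period, the probability that $G_s$ occurs somewhere but at no grid point is at most $(\delta+o(1))p$.

Cut $[0,S]$ into blocks of length $b/R^2$, with $b$ an integer. In each block, $G_s$ occurs at a grid point with probability at least $(h(b)-\delta b+o(1))p$. By Lemma 3(iii), the sum of $P(G_s\cap G_{s'})$ over pairs of grid points in different blocks is at most
$$C_\delta\,SR^2p/b+O(R^4p^{1+c}).$$
Bonferroni's inequality now gives
$$\liminf r(\varepsilon)\ge h(b)/b-\delta-C_\delta/b\ge H-\delta-C_\delta/b.$$
Letting $b\to\infty$ and then $\delta\to0$, we obtain $r(\varepsilon)\to H$.

It remains to show that $H>0$. By Lemma 3(ii) and (iii),
$$\int_0^1\!\!\int_0^1P(G_s\cap G_{s'})\,ds\,ds'\le\frac{2p}{R^2}\Big(\int_0^\infty e^{-\sqrt b/\pi}db+o(1)\Big)=\frac{(4\pi^2+o(1))\,p}{R^2}.$$
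The Cauchy–Schwarz inequality, applied to $\int_0^1 1_{G_s}ds$, gives $H\ge1/(4\pi^2)$. □

## 3. PROOFS OF THEOREMS 1 AND 2

From now on $d=2$, and $\Phi_a,\Phi_b$ denote the two functionals. We need an approximation that holds jointly in $n$, and any polynomial rate will do. Approximations of this kind appear in KHOSHNEVISAN (1992) and CSÖRGŐ, SHI & YOR (1999). We include a proof of the form we use.

**LEMMA 4.** *The observations and the sheet can be defined on one probability space so that, a.s., uniformly for $\log n\le s\le\log(n+1)$,*
$$|L_n-\Phi_a(Z_s)|+|D_n-\Phi_b(Z_s)|=O(n^{-1/20}).$$

*Proof.* Define Brownian bridges $B_s$ by $B_s(t/(1+t))=-Z_s(t)/(1+t)$. Then $\sqrt n\,B_{\log n}$ is a Kiefer process. By KOMLÓS, MAJOR & TUSNÁDY (1975) (see also CASTELLE & LAURENT-BONVALOT (1998)), we can arrange that

$$\sup_t|U_n(t)-B_{\log n}(t)|=O(n^{-1/2}\log^2n)\quad\text{a.s.}\tag{3.1}$$

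For every $q\ge1$ we have $\|\sup_t|B_s(t)-B_{s'}(t)|\|_q\le C_q|s-s'|^{1/2}$. Kolmogorov's criterion and the Borel–Cantelli lemma now give the assertion about $D_n$.

Let $\lambda_s^a$ be the local time of $B_s$ at level $a$. The usual Brownian estimate $\|\lambda_s^a-\lambda_s^{a'}\|_q\le C_q|a-a'|^{1/2}$ applies, because each half of a bridge has a bounded density with respect to Wiener measure. With $k_w(x)=w^{-1}(1-|x|/w)^+$, it follows that

$$\Big\|\lambda_s^a-\int_0^1k_w(B_s(t)-a)\,dt\Big\|_q\le C_q\sqrt w.\tag{3.2}$$

The kernel $k_w$ has Lipschitz constant $w^{-2}$. Choosing $w=|s-s'|^{1/5}$ gives $\|\lambda_s^a-\lambda_{s'}^a\|_q\le C_q|s-s'|^{1/10}$.

The same bounds hold for the local time accumulated up to $t\le1$, which is also Hölder continuous in $t$ in every $L^q$. So there is a jointly continuous version, and $\lambda_s^0=\Phi_a(Z_s)$ for all $s$. Its oscillation over $[\log n,\log(n+1)]$ is a.s. $O(n^{-1/20})$.

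It remains to compare $L_n$ with $\lambda^0_{\log n}$. The sequence $S_i=nF_n(i/n)-i$ is a random walk with Poisson$(1)-1$ steps, conditioned on $S_n=0$. The conditioning event has probability at least $cn^{-1/2}$. Let $N(x)=\#\{0\le i\le n:S_i=x\}$ and $w=\lfloor n^{1/8}\rfloor$.

For the unconditioned walk, $\|N(0)\|_q\le C_q\sqrt n$. The numbers of visits to $x\ne0$ in successive excursions from $0$ are i.i.d. with mean $1$. Their $L^q$-norms are at most $C_q|x|$, since from $x$ the walk reaches $0$ before returning with probability at least $c/|x|$ (SPITZER (1976), Ch. VII). The maximum of their first $n^{9/16}$ centred partial sums thus has $L^q$-norm $O(n^{13/32})$ when $|x|\le2w$.

Markov's inequality with $q$ large absorbs the cost of the conditioning. Hence a.s., for all large $n$,
$$N(0)\le n^{9/16},\qquad\max_{|x|\le2w}|N(x)-N(0)|\le n^{7/16}.$$

Since $\sum_{x\in\mathbb Z}k_w(x)=1$, we get $\sum_ik_w(S_i)=N(0)+O(n^{7/16})$. By (3.1) and the modulus of continuity of the bridge, $\sqrt n\,B_{\log n}(t)=S_i+O(\log^2n)$ for $|t-i/n|\le1/n$. Therefore

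$$\Big|\sum_ik_w(S_i)-n\int_0^1k_w(\sqrt nB_{\log n}(t))\,dt\Big|=O\Big(1+\frac{\log^2n}{w^2}\sum_{|x|\le2w}N(x)\Big)=O(n^{7/16}\log^2n).$$

Divide by $\sqrt n$, and apply (3.2) with width $w/\sqrt n$ and the Borel–Cantelli lemma. □

Let $\mathcal A_k$ be any events determined by $(Z_s)_{k\le s\le k+1}$. The Markov property and (F3) give

$$|\mathrm{Cov}(1_{\mathcal A_k},1_{\mathcal A_l})|\le e^{-(l-k-1)/2}\big(P(\mathcal A_k)P(\mathcal A_l)\big)^{1/2},\qquad k<l.\tag{3.3}$$

*Proof of Theorem 1.* Near $0$, the function $f(\varepsilon)=\varepsilon^2\log^2\varepsilon$ is increasing and satisfies $f(2\varepsilon)\le4f(\varepsilon)$. Put $e_k=\varepsilon_{\lceil e^k\rceil}$. Then (1.3) converges if and only if $\sum f(e_k)$ does. Let $m_k=\min_{k\le s\le k+1}\Phi(Z_s)$. By Theorem 3, $P(m_k\le\varepsilon)\asymp f(\varepsilon)$.

If the series converges, so does $\sum P(m_k\le e_k+e^{-k/40})$. The Borel–Cantelli lemma and Lemma 4 show that the statistic a.s. exceeds $\varepsilon_n$ for all large $n$.

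If the series diverges, $\sum f(e_{k+1})$ still diverges when restricted to those $k$ with $e_{k+1}\ge e^{-k/40}$. For these $k$ let $\mathcal A_k=\{m_k\le e_{k+1}/2\}$. By (3.3), the variance of each partial sum of the $1_{\mathcal A_k}$ is at most a constant times its mean, and the means tend to infinity. By Chebyshev's inequality, infinitely many $\mathcal A_k$ occur a.s. Lemma 4 then gives infinitely many $n$ at which the statistic is at most $\varepsilon_n$. □

*Proof of Theorem 2.* Let $S\to\infty$ and $\varepsilon\to0$ in such a way that $HSp\log^2p\to y\in(0,\infty)$. Put $\mathcal A_k=\{m_k\le\varepsilon\}$ and $q=P(\mathcal A_0)$, so that $Sq\to y$.

The right side of (1.5) is linear in the length of the interval. Hence $P(\mathcal A_0\cap\mathcal A_l)=o(q)$ for each fixed $l\ge1$. By (3.3), also $P(\mathcal A_0\cap\mathcal A_l)\le q^2+e^{-(l-1)/2}q$. Bonferroni's inequality therefore gives, uniformly in $r$,
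$$rq(1-o(1))-r^2q^2\le P(\mathcal A_0\cup\dots\cup\mathcal A_{r-1})\le rq.$$

Split $[0,S]$ into $M$ equal parts, and remove an interval of length $\sqrt S$ from the end of each. The removed intervals contribute probability $o(1)$. The remaining parts are asymptotically independent, by the Markov property and (F3). Thus
$$P\Big(\min_{0\le s\le S}\Phi(Z_s)>\varepsilon\Big)=\big(1-y/M+O(M^{-2})\big)^M+o(1).$$
Since $M$ is arbitrary, this probability tends to $e^{-y}$.

Now let $S$ be the length of $[\log\lceil N^\gamma\rceil,\log(N+1)]$, so that $S\sim(1-\gamma)\log N$. Take $\varepsilon=x/c_N$ in type (a), and $\varepsilon=x/(2c_N)$ in type (b). In both cases $y=x^2/2$. Stationarity and Lemma 4 complete the proof. □

## 4. CONCLUDING REMARKS

We have determined how small the local time of the empirical process becomes along a growing sample from a continuous distribution. We do not know a closed form for $H$. This leads back to the question of HELMERS (1994): can resampling reproduce these results? The answer depends on how the resamples for different $n$ are linked.

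**REMARK 4.1.** Let $V_1,V_2,\dots$ be i.i.d. uniform variables, independent of the data, with empirical *df* $\Gamma_n$. Use the standard representation of Efron's resample, $X_i^*=X_{\lceil nV_i\rceil:n}$ for $i\le n$. Then $F_n^*(X_{k:n})=\Gamma_n(k/n)$. Counting one zero per flat part of $F_n$, the bootstrapped local time $L_n^*$ is exactly the statistic (1.1) of the $V_i$.

If the *same* $V_i$ are used for all $n$, the conditional law of the whole sequence $(L_n^*)$ is therefore that of $(L_n)$. Theorems 1 and 2 hold for it, and the law of the minimum can be simulated without knowing $H$.

If the resamples are drawn *independently* for different $n$, the integral test fails. For the unconditioned walk of Lemma 4, the hitting time theorem gives
$$P(S_i>0\text{ for }0<i<n\mid S_n=0)\ge\frac{P(S_1=1)\,P(S_{n-1}=-1)}{(n-1)\,P(S_n=0)}\ge\frac cn.$$
So, a.s., infinitely many resamples have only the two trivial zeros, although each $L_n^*$ has exactly the right distribution.

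**REMARK 4.2.** Lemma 3 also covers sparse sets of lines. For a nonempty compact $E\subset[0,1]$, let $\mathsf K_E(r)$ be the largest number of points of $E$ at mutual distances at least $r$. For small $\varepsilon$, uniformly in $E$,
$$P\Big(\inf_{s\in E}\Phi(Z_s)\le\varepsilon\Big)\asymp p(\varepsilon)\,\mathsf K_E\big(\log^{-2}p(\varepsilon)\big).$$
The upper bound follows from Lemma 3(i) by covering. The lower bound follows from Lemma 3(iii) and the second moment method on a maximal separated set. KHOSHNEVISAN, LEVIN & MÉNDEZ-HERNÁNDEZ (2008) obtained an entropy estimate of this form for two-sided small balls.
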